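# A Short Proof of Posterior Contraction for the Bayesian Single Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhara, Lipsitz, Pati and Sinha (2020) state that the posterior in a single index model contracts at the rate $n^{-\beta/(2\beta+1)}$, up to a logarithmic factor, when a $\beta$-smooth link receives a rescaled Ornstein–Uhlenbeck (OU) or square exponential process prior. We give one elementary proof for both priors, without tests, sieves, small ball probabilities or entropy bounds for function classes. We use their setting of standard normal errors, bounded covariates and empirical $L_2$ loss, and assume that the prior on the index vector has enough mass near the truth. For the square exponential prior, the proof covers every $\beta>0$. For the OU prior, with the bandwidth read in their Matérn parametrization, it covers $0<\beta\le1$ and needs no Sobolev condition. This range cannot be enlarged without further assumptions: we give a counterexample to the OU statement for every $\beta>1$.

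**MSC 2020 subject classifications:** Primary 62G20; secondary 62G08.

**Keywords:** Gaussian process, marginal likelihood, posterior contraction, saturation, single index model.

## 1 Introduction

The single index model (SIM) describes the mean of a response by $g(x)=f(\alpha^{\mathrm T}x)$, where both the link $f$ and the unit vector $\alpha$ are unknown. Its appeal is that a nonlinear function of $p$ covariates can then be learned at a univariate rate. Dhara et al. (2020, Theorems 1 and 2) state this property for two Gaussian process (GP) priors on $f$. The main difficulty is that the induced prior on $g$ is a continuous mixture of Gaussian laws, and the posterior weights of this mixture depend on the noise.

Existing approaches to such results fall into three groups: (a) testing arguments, (b) tempering of the likelihood and (c) direct Gaussian calculation. The testing approach combines the general theory of Ghosal and van der Vaart (2007) with small ball estimates and sieves obtained from Borell's inequality (van der Vaart and van Zanten, 2007, 2008). The small ball estimates are usually derived in turn from the metric entropy of a reproducing kernel Hilbert space (Li and Linde, 1999). The closest result of this kind is due to Tokdar (2011), who treats an unknown projection for a square exponential prior with random bandwidth and $\beta>1$. Rescaled Matérn priors without an index are studied by Szabó et al. (2023) and by Fang and Bhadra (2023), whose Theorem 3.4 covers $\beta\le1/2$ in the OU case. Tempering avoids tests and sieves (Bhattacharya et al., 2019), but its conclusions concern a modified posterior.

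Our proof belongs to the third group. It is closest in method to Sniekers and van der Vaart (2015), who expand the marginal likelihood for a family of covariance matrices that are multiples of a single matrix. We use the same expansion, although our matrices have no common eigenbasis. The key observation is that, for each $\alpha$, the conditional posterior risk is at most a multiple of the negative log marginal likelihood ratio plus two noise terms. Jensen's inequality controls the posterior average of the first term, and the noise terms have explicit exponential moments. It is therefore unnecessary to find out where the posterior of $\alpha$ concentrates.

The other ingredients are known ideas, which we prove in the form needed. The use of Jensen's inequality is familiar from exponential weighting (Leung and Barron, 2006; Dalalyan and Salmon, 2012), and a net of directions appears in Tokdar (2011). Seeger et al. (2008) bound GP marginal likelihoods by a log-determinant and an approximation term. Splitting the log-determinant into a low rank part and a trace follows Vakili et al. (2021); see Janz et al. (2026) for recent bounds on this quantity. Our band-limited approximation of the link follows van der Vaart and van Zanten (2011). The proofs of Dhara et al. (2020) are in a supplement that was not available to us, and we use no result from it.

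In Section 2, we specify the model and settle three points that the original statements leave ambiguous or implicit. In Section 3, we write down the posterior. Section 4 presents the two contraction theorems and the counterexamples, and Section 5 contains concluding remarks. Appendix A gives the whole contraction proof, and Appendix B verifies the counterexamples.

## 2 Bayesian Model for SIM

The data are $D_n=\{(y_j,x_j):1\le j\le n\}$, where $n\ge2$, the dimension $p$ is fixed, $x_j\in[0,1]^p$, and

$$
y_j=g_0(x_j)+\xi_j,\qquad g_0(x)=f_0(\alpha_0^{\mathrm T}x),\qquad \xi\sim \mathrm N(0,I_n). \tag{2.1}
$$

Here $|\alpha_0|=1$, and $|\cdot|$ denotes the Euclidean norm. The covariates are arbitrary fixed points. Our upper bounds are uniform in these points, so they also hold for random covariates independent of $\xi$.

Under the prior, $\alpha$ has a distribution $\Pi_\alpha$ on the unit sphere, which may be supported on a half-sphere. Independently, $f$ is a centered stationary GP with covariance function $c$. For a smoothness level $\beta>0$, put

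$$
m=n^{1/(2\beta+1)}.
$$

The OU and square exponential (SE) priors are

$$
\begin{aligned}
\text{(OU)}\qquad &c(z)=e^{-a|z|}, & a&=m^{1-2\beta},\\
\text{(SE)}\qquad &c(z)=e^{-a^2z^2}, & a&=m.
\end{aligned} \tag{2.2}
$$

In both cases $c$ is Lipschitz with constant $a\le m\le n$. We will often use $nm^{-2\beta}=m$ and, for the OU prior, $na=m^2$.

*The bandwidth.* Our $a$ is the inverse bandwidth $\sqrt\kappa$ of the original theorems. For the OU prior, (2.2) agrees with the Matérn formula (2.3) of Dhara et al. (2020) at $\nu=1/2$. Their text also writes this kernel as $e^{-\kappa|z|}$. We show in Section 4 that their Theorem 1, read in that second way, fails already at $\beta=1$.

*The domain of the link.* The original theorems place $f_0$ on $[0,1]$, whereas the index ranges over a subset of $[-\sqrt p,\sqrt p]$. To cover both conventions, we let $f_0$ be defined on any fixed compact interval $J$ containing all the values $\alpha_0^{\mathrm T}x_j$.

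*The prior on the index.* The original theorems state no condition on $\Pi_\alpha$. Some condition is necessary, since the prior could otherwise be a point mass at a wrong direction. We assume that, for a constant $A$,

$$
\Pi_\alpha(B_n)\ge e^{-Am},\qquad B_n=\{\alpha:|\alpha-\alpha_0|\le n^{-3}\}. \tag{2.3}
$$

This is a mild requirement. Suppose the prior is placed on the polar angles, as in Dhara et al. (2020), with a density bounded away from zero near the true angles. The polar map is Lipschitz, so $\Pi_\alpha(B_n)$ is at least a constant times $n^{-3(p-1)}$, and (2.3) holds.

## 3 Form of the Posterior Distribution

Let $\mathbf y$, $\mathbf g$ and $\mathbf g_0$ be the vectors with entries $y_j$, $g(x_j)$ and $g_0(x_j)$. Define

$$
K_\alpha=\big(c(\alpha^{\mathrm T}x_j-\alpha^{\mathrm T}x_k)\big)_{j,k\le n},\qquad
R_\alpha=(I+K_\alpha)^{-1},\qquad S_\alpha=I-R_\alpha .
$$

The eigenvalues of $R_\alpha$ and $S_\alpha$ lie in $[0,1]$. Two deterministic quantities govern the posterior:

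$$
b_\alpha=\mathbf g_0^{\mathrm T}R_\alpha\mathbf g_0,\qquad d_\alpha=\log\det(I+K_\alpha).
$$

We put $\bar d=\sup_\alpha d_\alpha$. Applying $\lambda/(1+\lambda)\le\log(1+\lambda)$ to the eigenvalues of $K_\alpha$ gives $\operatorname{tr}S_\alpha\le d_\alpha$.

In the Bayesian model, $\mathbf g\mid\alpha\sim\mathrm N(0,K_\alpha)$ and $\mathbf y\mid\alpha\sim \mathrm N(0,I+K_\alpha)$. Gaussian conditioning and Bayes' rule yield

$$
\mathbf g\mid\alpha,D_n\sim\mathrm N(S_\alpha\mathbf y,S_\alpha),\qquad
\Pi(d\alpha\mid D_n)=Z^{-1}e^{-F_\alpha/2}\,\Pi_\alpha(d\alpha), \tag{3.1}
$$

where $Z=\int e^{-F_\alpha/2}\,\Pi_\alpha(d\alpha)$ and

$$
F_\alpha=\mathbf y^{\mathrm T}R_\alpha\mathbf y+d_\alpha-|\xi|^2
=b_\alpha+d_\alpha+2\xi^{\mathrm T}R_\alpha\mathbf g_0-\xi^{\mathrm T}S_\alpha\xi. \tag{3.2}
$$

The term $|\xi|^2$ does not depend on $\alpha$, so subtracting it leaves the posterior unchanged. These formulas also hold when $K_\alpha$ is singular.

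## 4 Theoretical Results

Let $\ell$ be the largest integer strictly smaller than $\beta$. We write $f_0\in\mathbb C^\beta(J)$ if $f_0$ has $\ell$ derivatives on $J$ and $f_0^{(\ell)}$ is Hölder continuous of order $\beta-\ell$. The loss is $\|g-g_0\|_{2,n}=|\mathbf g-\mathbf g_0|/\sqrt n$. With $\mathbb E_0$ denoting expectation under (2.1), contraction at rate $\epsilon_n$ means that

$$
\mathbb E_0\,\Pi\big(\|g-g_0\|_{2,n}\le M\epsilon_n\mid D_n\big)\to1 \tag{4.1}
$$

for some constant $M$. We deduce (4.1) from a bound on the posterior risk

$$
\mathcal R_n=\mathbb E_0\int\|g-g_0\|_{2,n}^2\,\Pi(dg\mid D_n).
$$

The letter $C$ denotes constants that depend only on $p,\beta,J,f_0$ and, where (2.3) is assumed, $A$.

**Theorem 1.** *Let $f_0\in\mathbb C^\beta(J)$, assume (2.3), and use the OU prior in (2.2). If $0<\beta\le1$, then*

$$
\mathcal R_n\le Cn^{-2\beta/(2\beta+1)}(\log n)^{3/2}, \tag{4.2}
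$$

*and (4.1) holds with $\epsilon_n=n^{-\beta/(2\beta+1)}(\log n)^t$ for all $t>3/4$ and $M>0$. If $\beta>1$, then $\mathcal R_n\le Cn^{-2/(2\beta+1)}$.*

**Theorem 2.** *Let $f_0\in\mathbb C^\beta(J)$ for any $\beta>0$, assume (2.3), and use the SE prior in (2.2). Then (4.2) holds, and (4.1) holds with $\epsilon_n=n^{-\beta/(2\beta+1)}(\log n)^t$ for all $t>3/4$ and $M>0$.*

Theorem 2 gives the second theorem of Dhara et al. (2020) over its full range, with an explicit power of the logarithm. Theorem 1 gives their first theorem for $\beta\le1$, without their hypothesis that $f_0$ also lies in the Sobolev space $\mathbb H^\beta$. Their statement places no upper limit on $\beta$, but the next result shows that it is false for each $\beta>1$.

**Theorem 3.** *Use the OU prior in (2.2) and any prior $\Pi_\alpha$. In each of the following cases there is a constant $c_0>0$ such that*

$$
\mathbb E_0\,\Pi\big(\|g-g_0\|_{2,n}\le c_0\delta_n\mid D_n\big)\to0 .
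$$

*(a) Let $\beta>2$, let $f_0$ be bounded, and suppose that the empirical variance of $g_0(x_1),\dots,g_0(x_n)$ stays bounded away from zero. Take $\delta_n=n^{-2/(2\beta+1)}$.*

*(b) Let $\beta>1$, $f_0(z)=z$ on $[0,1]$ and $\alpha_0=(1,0,\dots,0)^{\mathrm T}$. Let $x_j=\alpha_0/(1+T_j)$, for almost any realization of independent standard exponential variables $T_1,T_2,\dots$. Take $\delta_n=n^{-1/(2\beta+1)}(\log n)^{-2}$.*

In both cases $\delta_n$ exceeds $n^{-\beta/(2\beta+1)}$ by a power of $n$, so no choice of $t$ restores the claimed rate. Part (a) shows that for $\beta>2$ the failure occurs for every design on which the signal does not become constant. In part (b), the link belongs to every Hölder and Sobolev class on $[0,1]$. By dominated convergence, that example applies whether the covariates are regarded as fixed or random. It also shows that the last bound of Theorem 1 is sharp up to logarithms. The threshold $\beta=1$ agrees with the range known for scaled Brownian motion without an index (van der Vaart and van Zanten, 2007).

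Part (b) also rules out the second reading of the bandwidth. At $\beta=1$, the kernel $e^{-\kappa|z|}$ with $\sqrt\kappa=n^{-1/3}$ has $a=n^{-2/3}$. This is the prior (2.2) for $\beta=5/2$. In the example of part (b), its error is therefore at least of order $n^{-1/6}(\log n)^{-2}$, while the claimed rate is $n^{-1/3}$ up to logarithms.

Theorems 1 and 2 both follow from one inequality.

**Proposition 1.** *If $f_0$ is bounded, then for either prior in (2.2) and any $\Pi_\alpha$,*

$$
n\mathcal R_n\le 2b_{\alpha_0}+5\bar d+4\log\frac1{\Pi_\alpha(B_n)}+C\log n .
$$

Appendix A proves this inequality and then bounds $\bar d$ and $b_{\alpha_0}$.

## 5 Conclusion

For Gaussian errors, posterior contraction in the SIM reduces to bounding one determinant and one quadratic form. Both bounds follow from Taylor's theorem and the spectral density of the kernel, and the unknown direction enters the noise terms only through an additive $O(\log n)$. The two priors need separate treatment only when their spectral densities are inserted.

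As in the original theorems, the error variance is known and the bandwidth depends on $\beta$. We have not optimized the power of $\log n$. For $1<\beta\le2$, Theorem 3 does not exclude the optimal OU rate under additional assumptions on the design and on the boundary behavior of $f_0$.

## Appendix A: Proofs of Theorems 1 and 2

### A.1 The risk inequality

The two noise terms are

$$
u_\alpha=-4\xi^{\mathrm T}R_\alpha\mathbf g_0-b_\alpha,\qquad v_\alpha=\xi^{\mathrm T}S_\alpha\xi .
$$

**Lemma 1.** *If $f_0$ is bounded, then*

$$
\sup_{\alpha\in B_n}b_\alpha\le b_{\alpha_0}+C,\qquad
\mathbb E_0\sup_\alpha u_\alpha\le C\log n,\qquad
\mathbb E_0\sup_\alpha v_\alpha\le\bar d+C\log n .
$$

*Proof.* Let $|\alpha-\alpha'|\le n^{-3}$. Since $c$ is $n$-Lipschitz, the entries of $K_\alpha-K_{\alpha'}$ are at most $\sqrt p\,n^{-2}$ in absolute value. Hence

$$
R_\alpha-R_{\alpha'}=R_\alpha(K_{\alpha'}-K_\alpha)R_{\alpha'}
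$$

has operator norm at most $\sqrt p/n$. As $|\mathbf g_0|^2\le Cn$, the first claim follows. Likewise, $|u_\alpha-u_{\alpha'}|$ and $|v_\alpha-v_{\alpha'}|$ are at most $C(1+|\xi|^2/n)$, which has bounded expectation. It therefore suffices to bound the maxima over an $n^{-3}$-net of the sphere, which can be chosen with $N\le(3n^3)^p$ points.

For each fixed $\alpha$, Gaussian integration gives

$$
\mathbb E_0e^{u_\alpha/8}=e^{(|R_\alpha\mathbf g_0|^2-b_\alpha)/8}\le1,\qquad
\mathbb E_0e^{v_\alpha/2}=\det(I-S_\alpha)^{-1/2}=e^{d_\alpha/2}.
$$

By Jensen's inequality, $\mathbb E\max_kW_k\le\log\sum_k\mathbb Ee^{W_k}$. The expected maxima of $u_\alpha$ and $v_\alpha$ over the net are thus at most $8\log N$ and $\bar d+2\log N$, respectively. ∎

*Proof of Proposition 1.* By (3.1), the posterior mean of $|\mathbf g-\mathbf g_0|^2$ given $\alpha$ is

$$
\rho_\alpha=|S_\alpha\xi-R_\alpha\mathbf g_0|^2+\operatorname{tr}S_\alpha .
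$$

For $0\le s\le1$, convexity gives $\{sx-(1-s)y\}^2\le sx^2+(1-s)y^2$. Apply this to each coordinate in an orthonormal eigenbasis of $S_\alpha$, and then use (3.2):

$$
\rho_\alpha\le v_\alpha+b_\alpha+d_\alpha\le 2F_\alpha+u_\alpha+3v_\alpha. \tag{A.1}
$$

Indeed, the right side equals $v_\alpha+b_\alpha+2d_\alpha$.

We may assume $\Pi_\alpha(B_n)>0$. Let $Q$ be $\Pi_\alpha$ conditioned on $B_n$. By (3.1), $\int e^{F_\alpha/2}\,\Pi(d\alpha\mid D_n)=1/Z$, and clearly $Z\ge\Pi_\alpha(B_n)\int e^{-F_\alpha/2}\,Q(d\alpha)$. Applying Jensen's inequality to each of these integrals gives

$$
\int F_\alpha\,\Pi(d\alpha\mid D_n)\le-2\log Z\le\int F_\alpha\,Q(d\alpha)+2\log\frac1{\Pi_\alpha(B_n)}. \tag{A.2}
$$

The measure $Q$ does not depend on the noise. For $\alpha\in B_n$, (3.2) and Lemma 1 give

$$
\mathbb E_0F_\alpha=b_\alpha+d_\alpha-\operatorname{tr}S_\alpha\le b_{\alpha_0}+\bar d+C.
$$

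Now integrate (A.1) against the posterior of $\alpha$ and take $\mathbb E_0$. Bounding the first term by (A.2) and the other two by Lemma 1 proves the proposition. ∎

### A.2 The determinant

Both kernels have the form $c(z)=\int e^{i\lambda z}q(\lambda)\,d\lambda$ for a probability density $q$, namely

$$
q(\lambda)=\frac{a}{\pi(a^2+\lambda^2)}\quad\text{(OU)},\qquad
q(\lambda)=\frac{e^{-\lambda^2/(4m^2)}}{2\sqrt\pi\,m}\quad\text{(SE)}.
$$

Given $\alpha$, put $z_j=\alpha^{\mathrm T}x_j\in[-\sqrt p,\sqrt p]$ and $\psi_\lambda=(e^{i\lambda z_j})_{j\le n}$. Then

$$
w^{\mathrm T}K_\alpha w=\int|w^{\mathrm T}\psi_\lambda|^2q(\lambda)\,d\lambda,\qquad w\in\mathbb R^n. \tag{A.3}
$$

**Lemma 2.** *For both priors and every $\beta>0$, we have $\bar d\le Cm(\log n)^{3/2}$.*

*Proof.* Fix $\alpha$, and put $L=2m\sqrt{\log n}\ge m$ and $r=\lceil e^2\sqrt p\,L\rceil$. Let $V\subset\mathbb R^n$ be spanned by the vectors $(z_j^k)_{j\le n}$ with $0\le k<r$. Extend an orthonormal basis of $V$ to an orthonormal basis $w_1,\dots,w_n$ of $\mathbb R^n$.

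The determinant of a positive definite matrix is at most the product of its diagonal entries (Hadamard's inequality). Since $w_k^{\mathrm T}K_\alpha w_k\le\operatorname{tr}K_\alpha=n$ and $\log(1+x)\le x$, it follows from (A.3) that

$$
d_\alpha\le\sum_{k=1}^n\log(1+w_k^{\mathrm T}K_\alpha w_k)
\le r\log(1+n)+\int\sum_{k>\dim V}|w_k^{\mathrm T}\psi_\lambda|^2\,q(\lambda)\,d\lambda .
$$

The last sum is the squared distance from $\psi_\lambda$ to the complex span of $V$. It is always at most $n$. For $|\lambda|\le L$ it is at most $ne^{-2r}$, because the Taylor polynomial of degree $r-1$ approximates $e^{i\lambda z}$ on $|z|\le\sqrt p$ within

$$
(\sqrt p\,L)^r/r!\le(e\sqrt p\,L/r)^r\le e^{-r}.
$$

Consequently,

$$
d_\alpha\le r\log(1+n)+ne^{-2r}+n\int_{|\lambda|>L}q(\lambda)\,d\lambda .
$$

The first term is at most $Cm(\log n)^{3/2}$, and the second is bounded because $r\ge m$. The third is at most $na/L\le m$ for the OU prior, and at most $2ne^{-L^2/(4m^2)}=2$ for the SE prior. ∎

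### A.3 The quadratic form

**Lemma 3.** *Let $f_0\in\mathbb C^\beta(J)$ and $\gamma=\min(\beta,1)$. Then $b_{\alpha_0}\le Cm$ for the SE prior, and $b_{\alpha_0}\le Cnm^{-2\gamma}$ for the OU prior.*

*Proof.* Continue $f_0$ beyond each endpoint of $J$ by its Taylor polynomial of degree $\ell$, and multiply by a smooth cutoff equal to one on $J$. We may thus assume that $f_0\in\mathbb C^\beta(\mathbb R)$ has compact support.

Write $\hat h(\lambda)=\int e^{-i\lambda z}h(z)\,dz$. Choose a real Schwartz function $\phi$ such that $\hat\phi$ equals one near zero and vanishes outside $[-1,1]$, and set

$$
h(z)=\int f_0(z-s/m)\,\phi(s)\,ds .
$$

Then $\hat h$ vanishes outside $[-m,m]$, and $\|h\|_2\le\|\phi\|_1\|f_0\|_2\le C$. Since $\int\phi=1$ and all higher moments of $\phi$ vanish, Taylor's theorem gives $\|f_0-h\|_\infty\le Cm^{-\beta}$.

Take $\alpha=\alpha_0$ and $w=R_{\alpha_0}\mathbf g_0$, so that

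$$
b_{\alpha_0}=w^{\mathrm T}\mathbf g_0=|w|^2+w^{\mathrm T}K_{\alpha_0}w .
$$

Put $H^2=\int|\hat h|^2/q$. Split $f_0=(f_0-h)+h$ and apply Fourier inversion to $h$. The Cauchy–Schwarz inequality and (A.3) then give

$$
b_{\alpha_0}\le|w|\sqrt n\,\|f_0-h\|_\infty+\frac1{2\pi}\int|w^{\mathrm T}\psi_\lambda|\,|\hat h(\lambda)|\,d\lambda
\le\sqrt{b_{\alpha_0}}\,\big(C\sqrt m+H\big).
$$

Hence $b_{\alpha_0}\le C(m+H^2)$.

For the SE prior, $q\ge1/(5m)$ on $[-m,m]$. Plancherel's identity gives $H^2\le Cm$, as required.

For the OU prior, the same identity gives $H^2=2\pi^2(a\|h\|_2^2+\|h'\|_2^2/a)$. Since $\int\phi'=0$,

$$
h'(z)=m\int\{f_0(z-s/m)-f_0(z)\}\,\phi'(s)\,ds .
$$

As a function of $z$, the difference in braces is bounded by $C|s/m|^\gamma$ and is supported on two intervals of fixed length. Its $L_2$ norm is therefore at most $C|s/m|^\gamma$, and Minkowski's inequality gives $\|h'\|_2\le Cm^{1-\gamma}$. Using $m^2/a=n$ and $a\le m\le nm^{-2\gamma}$, we obtain $m+H^2\le Cnm^{-2\gamma}$. ∎

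### A.4 Completion of the proofs

Proposition 1, assumption (2.3) and Lemma 2 give

$$
\mathcal R_n\le 2b_{\alpha_0}/n+Cm^{-2\beta}(\log n)^{3/2}.
$$

For the SE prior, and for the OU prior with $\beta\le1$, Lemma 3 gives $b_{\alpha_0}/n\le Cm^{-2\beta}$. This proves (4.2). For $t>3/4$, Markov's inequality then yields

$$
\mathbb E_0\,\Pi\big(\|g-g_0\|_{2,n}>M\epsilon_n\mid D_n\big)\le CM^{-2}(\log n)^{3/2-2t}\to0 .
$$

For the OU prior with $\beta>1$, both terms in the bound on $\mathcal R_n$ are at most $Cm^{-2}$. This completes the proofs of Theorems 1 and 2. ∎

## Appendix B: Proof of Theorem 3

Given $\alpha$ and $D_n$, the vector $\mathbf g-\mathbf g_0+R_\alpha\mathbf g_0$ has distribution $\mathrm N(S_\alpha\xi,S_\alpha)$. Its mean squared length is at most $v_\alpha+\bar d$. Lemmas 1 and 2, which do not use (2.3), imply

$$
\mathbb E_0\int|\mathbf g-\mathbf g_0+R_\alpha\mathbf g_0|^2\,\Pi(d\alpha,d\mathbf g\mid D_n)\le Cm(\log n)^{3/2}.
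$$

In both cases of the theorem, the right side is $o(n\delta_n^2)$. By Markov's inequality and the triangle inequality, it suffices to show that for large $n$

$$
\inf_\alpha|R_\alpha\mathbf g_0|\ge2c_0\sqrt n\,\delta_n. \tag{B.1}
$$

We do so by choosing a vector $w$ in the Cauchy–Schwarz bound

$$
|R_\alpha\mathbf g_0|\ge\frac{w^{\mathrm T}\mathbf g_0}{|(I+K_\alpha)w|}. \tag{B.2}
$$

*Case (a).* Obtain $w$ from $\mathbf g_0$ by subtracting the average of its entries from each entry. Then $w^{\mathrm T}\mathbf g_0=|w|^2$, and $|w|/\sqrt n$ is bounded away from zero. The entries of $w$ sum to zero, so $K_\alpha w=(K_\alpha-\mathbf 1\mathbf 1^{\mathrm T})w$. Every entry of $K_\alpha-\mathbf 1\mathbf 1^{\mathrm T}$ is at most $a\sqrt p$ in absolute value. Hence $|K_\alpha w|\le na\sqrt p\,|w|=\sqrt p\,m^2|w|$, and (B.2) gives

$$
|R_\alpha\mathbf g_0|\ge\frac{|w|}{1+\sqrt p\,m^2}.
$$

This proves (B.1).

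*Case (b).* Put $z_j=1/(1+T_j)$ and $\tau=2\log m$, so that $ne^{-\tau}=1/a$. Consider the following subsets of $\{1,\dots,n\}$:

$$
U=\{j:T_j>\tau\},\qquad U_1=\{j:\tau<T_j\le\tau+1\},\qquad U_2=\{j:T_j>\tau+2\}.
$$

Their sizes are binomial with means $1/a$, $(1-e^{-1})/a$ and $e^{-2}/a$, and $1/a$ is a positive power of $n$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely for all large $n$,

$$
\#U\le2/a,\qquad \#U_1\ge1/(8a),\qquad\#U_2\ge1/(8a).
$$

Fix $\alpha$, and put $a'=a|\alpha^{\mathrm T}\alpha_0|\le a$. The entries of $K_\alpha$ are $e^{-a'|z_j-z_k|}$. Choose

$$
w_j=e^{-a'z_j}\left(\frac{1\{j\in U_1\}}{\#U_1}-\frac{1\{j\in U_2\}}{\#U_2}\right),
$$

so that $|w|\le4\sqrt a$. If $k\notin U$, then $z_k\ge z_j$ for all $j\in U$, and

$$
(K_\alpha w)_k=e^{-a'z_k}\sum_je^{a'z_j}w_j=0 .
$$

If $k\in U$, then $(K_\alpha w)_k$ is the difference of two averages of numbers in $[1-2a,1]$, so its absolute value is at most $2a$. It follows that

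$$
|(I+K_\alpha)w|\le4\sqrt a+2a\sqrt{2/a}\le7\sqrt a .
$$

On the other hand, $g_0(x_j)=z_j$ and $z_j-a\le z_je^{-a'z_j}\le z_j$. Thus, for large $n$,

$$
w^{\mathrm T}\mathbf g_0\ge\frac1{\tau+2}-\frac1{\tau+3}-a\ge\frac1{2\tau^2}.
$$

By (B.2), every $\alpha$ satisfies

$$
|R_\alpha\mathbf g_0|\ge\frac1{14\tau^2\sqrt a}=\frac{\sqrt n}{14\,m\,\tau^2}.
$$

Since $\tau\le2\log n$, this proves (B.1). ∎
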